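# Persistence of the Nadaraya–Watson Process over Bandwidths for Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Uniform-in-bandwidth limit theorems control the worst member of a family of kernel estimators. We study the best member. Consider an i.i.d. sample and a fixed point of a semi-metric space at which the small ball probability has a polynomial or exponential expansion. We assume a regular monotone kernel, bounded conditional fourth moments, and Hölder conditions on the conditional mean and variance. We determine, up to constant factors, the probability that the Nadaraya–Watson estimates at all bandwidths of an undersmoothing window err on the same side. It is a power of the ratio of the extreme local sample sizes. The power $\theta\in(0,1/2]$ is a Gaussian persistence exponent that depends on the kernel, and we characterize the case $\theta=1/2$. For continuous kernels and a nonvanishing leading bias, we also find the exact order of the risk at the best bandwidth chosen in hindsight. For smooth regression in the plane, this order is $n^{-5/6}$ with the Epanechnikov kernel and $n^{-19/24}$ with the Gaussian kernel.

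## 1. INTRODUCTION

A kernel regression estimate is seldom computed at a single bandwidth. One usually tries a range of bandwidths and looks at how far the answer moves. This practice is supported by limit theorems that hold uniformly in the bandwidth, see [1, 12, 24]. For covariates in a semi-metric space, the setting of functional data analysis [15], Berrahou, Bouzebda and Douge [4] obtained a moderate deviation principle for the whole bandwidth-indexed process. Such results describe the largest error over a window of bandwidths.

We ask about the smallest error. How likely is it that every bandwidth errs on the same side, so that the range of the estimates misses the true value? How accurate is the best bandwidth for the sample at hand?

The first probability turns out to be polynomially small, and its exponent is not given by the quadratic rate function of [4]. Suppose that the local sample size runs from $k_0$ to $k_1$ over an undersmoothing window. Under the conditions of Section 3, the range misses the true value with probability of exact order $(k_0/k_1)^{\theta}$. If the kernel is continuous and the leading bias does not vanish, the usual mean squared error $k_*^{-1}$ falls to $k_*^{-1-\theta}$ at the best bandwidth. The shape of a nonnegative kernel, which ordinarily affects only constants, thus determines the rate. The results include exponentially small ball probabilities, which the condition $\tau_0(\vartheta_1/\vartheta_2)>0$ of [4] excludes.

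On the statistical side, Armstrong and Kolesár [1] used a Gaussian process that is stationary in the log-bandwidth to study suprema. Bandwidths that cancel the bias of a density estimator appear in [18], and the best variable bandwidth serves as a benchmark in [11]. Ranges of *independent* estimates are used as confidence intervals in [20]. To our knowledge, the two questions above have not been treated.

On the probabilistic side, the problem belongs to persistence theory [3]. Orders up to constants are known for random walks, for integrated random walks [6, 9, 22], and in integrable cases [16]. For general integrated walks, random polynomials and the heat equation, the results we know of lose logarithmic factors [2] or a factor $T^{o(1)}$ [7, 8, 14, 17], although [17] needs only two moments. We remove this loss for the monotone kernel averages considered here, both for the Gaussian limit and for non-Gaussian data with a random design. The strategy of combining a Gaussian coupling with correlation inequalities is taken from [2, 8]. The new steps are a barrier estimate that loses only a constant (Lemma 7.1) and an averaging argument over cutting points.

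Section 2 introduces the process, and Section 3 states the results. Section 4 applies them to regression and to conditional quantiles. Section 5 treats the best bandwidth, and Section 6 lists open points. The proofs occupy Sections 7 and 8. The published results that we use are stated in Appendix A.

## 2. THE GENERAL PROCESS

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, where $X$ takes values in a semi-metric space $(\mathcal E,d)$. Fix $x\in\mathcal E$ and a real measurable function $l$. Put $D=d(x,X)$, $D_i=d(x,X_i)$ and $\phi(h)=\mathbb P(D\le h)$. The regression value $r^l(x)=\mathbb E(l(Y)\mid X=x)$ is estimated by

$$
\widehat r^{\,l}_n(x,h)=\frac{\sum_{i=1}^n l(Y_i)K(D_i/h)}{\sum_{i=1}^nK(D_i/h)}. \tag{2.1}
$$

Given $0\le a_n\le b_n$, let $\mathcal H_n$ be the set of $h\in[a_n,b_n]$, $h>0$, at which the denominator is positive. The range of the estimator has endpoints

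$$
\underline r_n=\inf_{h\in\mathcal H_n}\widehat r^{\,l}_n(x,h),\qquad \overline r_n=\sup_{h\in\mathcal H_n}\widehat r^{\,l}_n(x,h).
$$

Both are set to $0$ if $\mathcal H_n$ is empty. We write

$$
\Delta_n=\operatorname{dist}\big(r^l(x),[\underline r_n,\overline r_n]\big).
$$

Finally, let

$$
\mu(s)=\mathbb E(l(Y)\mid D=s)-r^l(x),\qquad \sigma^2(s)=\operatorname{Var}(l(Y)\mid D=s).
$$

The notation $u_n\asymp v_n$ means that $u_n/v_n$ stays between two positive constants for large $n$.

## 3. MAIN RESULTS

We use the following assumptions, in which $\alpha,\beta>0$.

**(A1)** As $h\downarrow0$, $\phi(h)=\psi(h)(1+O(h^\alpha))$. Here $\psi$ is an increasing bijection of $[0,\infty)$ of one of two types:

- **(F)** $\psi(h)=c_0h^\gamma$, with $c_0,\gamma>0$;
- **(I)** $\psi(h)=c_0h^\delta\exp(-c_1h^{-\rho})$ for small $h$, with $c_0,c_1,\rho>0$ and $\delta\in\mathbb R$.

**(A2)** The kernel $K:[0,\infty)\to[0,\infty)$ is nonincreasing, left-continuous and positive on $[0,1)$.

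- In case (F), either $K$ vanishes on $(1,\infty)$, or $K$ is positive, log-concave and tends to $0$.
- In case (I), $K(u)=(1-u)^\nu K_0(u)\mathbb 1_{[0,1]}(u)$, where $\nu\ge0$ and $K_0$ is positive and Lipschitz on $[0,1]$.

**(A3)** There are $\sigma,C>0$ such that, for all $s$,

$$
|\mu(s)|\le Cs^\beta,\qquad|\sigma^2(s)-\sigma^2|\le Cs^\alpha,\qquad\mathbb E(l(Y)^4\mid D=s)\le C .
$$

### Discussion of Assumptions

Case (F) describes covariates of finite local dimension, including curves compared through a projection semi-metric with a smooth design density. Case (I) is infinite-dimensional and contains Brownian motion. Condition (A2) admits every kernel allowed in [4], as well as the triangular and Epanechnikov kernels. In case (F) it also admits the Gaussian kernel. Condition (A3) requires neither symmetric errors nor independence between the errors and the covariate.

Define the *effective kernel* on $(0,\infty)$ by

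$$
\kappa(v)=K(v^{1/\gamma})\ \text{ in case (F)},\qquad
\kappa(v)=\big(\log(1/v)\big)^\nu\mathbb 1_{(0,1]}(v)\ \text{ in case (I)},
$$

with $0^0=1$. It is nonzero, nonnegative, nonincreasing and left-continuous, and

$$
\int_0^\infty v^{A-1}\kappa(v)\,dv<\infty\quad\text{for every }A>0. \tag{3.1}
$$

For a standard Brownian motion $B$, set

$$
G(t)=\int_0^\infty\kappa(u/t)\,dB(u),\qquad p(T)=\mathbb P\big(G(t)\ge0\text{ for all }t\in[1,T]\big).
$$

**Theorem 3.1.** *Let $\kappa$ be any nonzero, nonnegative, nonincreasing, left-continuous function satisfying* (3.1). *There are $\theta=\theta(\kappa)\in(0,1/2]$ and $c>0$ such that*

$$
c\,T^{-\theta}\le p(T)\le T^{-\theta},\qquad T\ge1 .
$$

*Moreover, $\theta=1/2$ if and only if $\kappa$ is a multiple of the indicator of an interval.*

**Remark 3.1.** In case (F), only the uniform kernel has $\theta=1/2$. In case (I), the exponent depends on $K$ only through $\nu$, and $\theta=1/2$ exactly when $K(1)>0$.

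**Remark 3.2.** The choice $\kappa(v)=(1-v)_+^\nu$ gives fractionally integrated Brownian motion [2]. Up to a time change and a positive normalization, $\kappa(v)=\exp(-v^{2/\gamma})$ gives the solution at one site of the heat equation in $\mathbb R^\gamma$ started from white noise [7]. Theorem 3.1 applies to both families. Two exponents are known from earlier work (Theorem A.5):

$$
\theta\big((1-v)_+\big)=\tfrac14,\qquad\theta\big(e^{-v}\big)=\tfrac3{16}. \tag{3.2}
$$

Let $h_*=h_*(n)$ be the bandwidth that balances bias and variance, defined by $n\psi(h_*)h_*^{2\beta}=1$. The relevant local sample sizes are

$$
k_*=n\psi(h_*)=h_*^{-2\beta},\qquad k_0=\max\{1,n\psi(a_n)\},\qquad k_1=\min\{k_*,n\psi(b_n)\}.
$$

Note that $k_*\to\infty$.

**Theorem 3.2.** *Assume* (A1)–(A3), *$0\le a_n\le b_n\le h_*$ and $n\psi(b_n)\to\infty$. Then*

$$
\mathbb P\big(\underline r_n>r^l(x)\big)\asymp\mathbb P\big(\overline r_n<r^l(x)\big)\asymp\Big(\frac{k_0}{k_1}\Big)^{\theta}.
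$$

*The same holds with weak inequalities in the two events.*

For windows that extend beyond $h_*$, we need the exact order of the bias.

**(B)** As $s\downarrow0$, $\mu(s)/s^\beta\to\mu_0\ne0$.

**Theorem 3.3.** *Assume* (A1)–(A3), (B) *and $0\le a_n\le h_*\le b_n\to0$. Then*

$$
\mathbb P(\Delta_n>0)\asymp\mathbb P\big(r^l(x)\notin(\underline r_n,\overline r_n)\big)\asymp\Big(\frac{k_0}{k_*}\Big)^{\theta},
$$

*and, for $0<q\le2$,*

$$
\mathbb E\,\Delta_n^q\asymp k_*^{-q/2}\Big(\frac{k_0}{k_*}\Big)^{\theta}.
$$

Under (B), therefore, adding oversmoothing bandwidths up to $b_n$ does not change the order of the probability of a miss. The three theorems are proved in Section 7.

## 4. APPLICATIONS

### 4.1. Kernel Regression with a Euclidean Covariate

Let $\mathcal E=\mathbb R^\gamma$. Suppose that, near $x$, the covariate has a positive $C^1$ density $f$, the function $r^l$ is $C^2$, and the conditional variance of $l(Y)$ is positive and Lipschitz. Suppose also that $\mathbb E(l(Y)^4\mid X)$ is bounded. A Taylor expansion on spheres gives (A1) and (A3) with $\alpha=1$ and $\beta=2$, and

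$$
\frac{\mu(s)}{s^2}\to\frac1{2\gamma}\Big(\operatorname{tr}\nabla^2r^l(x)+2\,\nabla r^l(x)\cdot\nabla\log f(x)\Big). \tag{4.1}
$$

Thus $k_*\asymp n^{4/(4+\gamma)}$. Let the limit in (4.1) be nonzero, $a_n=0$ and $h_*\le b_n\to0$. For every kernel satisfying (A2), the range misses $r^l(x)$ with probability of order $n^{-4\theta/(4+\gamma)}$.

### 4.2. Kernel Regression with a Brownian Covariate

Let $X$ be a Brownian motion on $[0,1]$, with the uniform distance. Let $x(0)=0$, and let $x$ have a derivative of bounded variation. The Cameron–Martin formula, integration by parts and the classical small ball formula give

$$
\phi(h)=\frac4\pi\exp\Big(-\frac12\int_0^1x'(s)^2ds-\frac{\pi^2}{8h^2}\Big)\big(1+O(h)\big).
$$

This is case (I), and $k_*\asymp(\log n)^\beta$ under (A3). If $K$ satisfies (A2) with $K(1)>0$, the range over $(0,h_*]$ misses $r^l(x)$ with probability of order $(\log n)^{-\beta/2}$.

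**Remark 4.1.** Consider the window $[\vartheta_1h_n,\vartheta_2h_n]$ of [4], with fixed $\vartheta_1<\vartheta_2$, under the conditions of Theorem 3.2. In case (F), the probability of a miss stays bounded away from zero. In case (I) it tends to zero, however close $\vartheta_1$ is to $\vartheta_2$.

### 4.3. Conditional Distribution Functions and Quantiles

Let $Y$ be real and continuously distributed, with conditional distribution function $F(\cdot\mid x)$. Suppose that $F(y_0\mid x)=p_0\in(0,1)$ and

$$
|F(y_0\mid x')-p_0|\le C\,d(x,x')^\beta\quad\text{for all }x'. \tag{4.2}
$$

Let $\widehat F_h(y\mid x)$ be the estimator (2.1) with $l=\mathbb 1_{(-\infty,y]}$, and put $\widehat q_h=\inf\{y:\widehat F_h(y\mid x)\ge p_0\}$.

**Corollary 4.1.** *Assume* (A1), (A2), (4.2) *and the bandwidth conditions of Theorem* 3.2. *Then*

$$
\mathbb P(\widehat q_h>y_0\text{ for all }h\in\mathcal H_n)\asymp\mathbb P(\widehat q_h<y_0\text{ for all }h\in\mathcal H_n)\asymp(k_0/k_1)^\theta .
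$$

## 5. THE BEST BANDWIDTH IN HINDSIGHT

Suppose that $K$ is continuous on $(0,\infty)$. The set $\mathcal H_n$ is an interval on which (2.1) is continuous in $h$. The estimator therefore takes every value in $(\underline r_n,\overline r_n)$, and

$$
\Delta_n=\inf_{h\in\mathcal H_n}\big|\widehat r^{\,l}_n(x,h)-r^l(x)\big|
$$

whenever $\mathcal H_n$ is nonempty. Theorem 3.3 then reads as follows.

**Corollary 5.1.** *Assume* (A1)–(A3) *and* (B). *Let $K$ be continuous on $(0,\infty)$, $a_n=0$ and $h_*\le b_n\to0$. Then the error at the best bandwidth satisfies*

$$
\mathbb E\,\Delta_n^2\asymp k_*^{-1-\theta}.
$$

*The probability that no $h\in\mathcal H_n$ gives exactly $\widehat r^{\,l}_n(x,h)=r^l(x)$ is of order $k_*^{-\theta}$.*

In the setting of Subsection 4.1, with a nonzero limit in (4.1), the values (3.2) give the following orders.

| Dimension | $K(u)$ | $\theta$ | Usual rate $k_*^{-1}$ | $\mathbb E\,\Delta_n^2$ |
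|---|---|---|---|---|
| 1 | $(1-u)_+$ | $1/4$ | $n^{-4/5}$ | $n^{-1}$ |
| 1 | $e^{-u}$ | $3/16$ | $n^{-4/5}$ | $n^{-19/20}$ |
| 2 | $(1-u^2)_+$ | $1/4$ | $n^{-2/3}$ | $n^{-5/6}$ |
| 2 | $e^{-u^2}$ | $3/16$ | $n^{-2/3}$ | $n^{-19/24}$ |

**Remark 5.1.** The best bandwidth depends on $r^l(x)$, so it is a benchmark and not a selection rule; see [10, 11] for such benchmarks in density estimation. If $K$ has a jump, the estimator can jump over $r^l(x)$. Theorem 3.3 still applies, but $\Delta_n$ is then only a lower bound for the smallest error.

## 6. CONCLUSIONS

Under our conditions, a single exponent governs the coverage of the range of the estimator and, for continuous kernels, its accuracy at the best bandwidth. The exponent depends on the kernel and on the small ball geometry, but not on the error distribution. We have treated one point $x$ and one function $l$, and we have not shown that the normalized probabilities converge. Versions that are uniform over infinite classes of functions remain open. So does the value of $\theta$ for most kernels, including the Epanechnikov kernel in case (I).

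## 7. PROOFS

The lemmas stated in this section are proved in Section 8. The positive constants $c,C$ may change from line to line. They do not depend on $n$ or on the endpoints of time intervals.

Let $V(w)=\sup\{v>0:\kappa(v)\ge w\}$, with $\sup\emptyset=0$. Then $\kappa(v)=\int_0^\infty\mathbb 1\{v\le V(w)\}\,dw$. By (3.1), $\int V^A<\infty$ for every $A>0$, and

$$
G(t)=\int_0^\infty B(tV(w))\,dw. \tag{7.1}
$$

In particular, $G$ is continuous and $G(a\,\cdot)$ has the law of $\sqrt a\,G$. For $s\le t$,

$$
\operatorname{Corr}(G(s),G(t))=\sqrt{s/t}\;\chi(t/s),\qquad
\chi(z)=\frac{\int\kappa(v)\kappa(v/z)\,dv}{\int\kappa^2}.
$$

Monotonicity and (3.1) give $\kappa(v)\le Cv^{-1/4}$, and hence

$$
1\le\chi(z)\le Cz^{1/4},\qquad z\ge1. \tag{7.2}
$$

By Slepian's inequality, comparison with Brownian motion yields

$$
p(T)\ge\pi^{-1}\arcsin T^{-1/2}. \tag{7.3}
$$

Fix $\epsilon\in(0,1/4]$. For $0<s\le t$, define

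$$
\omega_{s,t}(z)=\sqrt z\,\big\{(s/z)^\epsilon+(z/t)^\epsilon\big\},\qquad
G_{s,t}(z)=\int_s^t\kappa(u/z)\,dB(u),
$$

$$
H(s)=\sup_{u>0}\frac{|B(u)|}{\sqrt s\,\{(u/s)^{1/4}+(u/s)^{3/4}\}}.
$$

An inequality involving $\omega_{s,t}$ is always meant to hold on all of $[s,t]$.

**Lemma 7.1.** *For $y\ge0$, uniformly in $0<s\le t$,*

$$
\mathbb P(G\ge y\,\omega_{s,t})\ge c(y)\,p(t/s),\qquad
\mathbb P(G\ge-y\,\omega_{s,t})\le e^{Cy}p(t/s).
$$

**Lemma 7.2.** *The following statements hold for $y\ge0$, uniformly in $0<s\le t$.*

(i) *We have $|G-G_{s,t}|\le C(H(s)+H(t))\,\omega_{s,t}$. The law of $H(s)$ does not depend on $s$ and has all exponential moments. For $J\ge1$,*

$$
\mathbb E\exp\sum_{j=0}^{J-1}H(2^j)\le e^{CJ}.
$$

(ii) *We have $\mathbb P(G_{s,t}\ge-y\,\omega_{s,t})\le Ce^{Cy}p(t/s)$.*

(iii) *If $B$ is a Brownian motion for a filtration $(\mathcal F_u)$ and $A\in\mathcal F_s$, then*

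$$
\mathbb E\big[(1+G(t)^2/t)\,\mathbb 1_A\,\mathbb 1\{G\ge-y\,\omega_{s,t}\}\big]\le C(y)\,\mathbb P(A)^{3/4}p(t/s).
$$

### Proof of Theorem 3.1

*Step 1: the exponent.* Slepian's inequality and scaling give $p(ST)\ge p(S)p(T)$. By Fekete's lemma, $\theta=-\lim\log p(T)/\log T$ exists and $p(T)\le T^{-\theta}$. By (7.3), $\theta\le1/2$.

By (7.2), we can choose $a$ so large that, for every $m$, the correlation matrix of $G(a),\dots,G(a^m)$ has its eigenvalues in $[0.9,1.1]$. Bounding the Gaussian density gives $p(a^m)\le(11/9)^{m/2}2^{-m}$. Hence $\theta>0$.

*Step 2: the lower bound.* Fix an integer $\ell\ge1$ and put $J=(m+1)\ell$. By Lemma 7.2(i), there is a constant $C_1$ such that

$$
\mathbb P\Big(\sum_{j=0}^{J-1}H(2^j)>C_1J\Big)\le e^{-J}.
$$

By (7.3), for large $m$ the event

$$
\Big\{G\ge0\text{ on }[1,2^J],\quad\sum_{j=0}^{J-1}H(2^j)\le C_1J\Big\}
$$

has probability at least $p(2^J)/2$.

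On this event, there is an offset $j_0\in\{0,\dots,\ell-1\}$ for which the cutting points $s_i=2^{j_0+i\ell}$ satisfy $\sum_{i=0}^mH(s_i)\le C_1(m+1)$. Put $y_i=\lceil H(s_i)\rceil$. These integers have sum at most $(C_1+1)(m+1)$, so $(j_0,y_0,\dots,y_m)$ takes at most $\ell e^{Cm}$ values. Lemma 7.2(i) implies

$$
G_{s_{i-1},s_i}\ge-C(y_{i-1}+y_i)\,\omega_{s_{i-1},s_i},\qquad i=1,\dots,m.
$$

For a fixed value of $(j_0,y_0,\dots,y_m)$, these $m$ events are independent. A union bound and Lemma 7.2(ii) give

$$
\tfrac12p(2^{(m+1)\ell})\le\ell\,e^{Cm}p(2^\ell)^m,
$$

with $C$ independent of $\ell$ and $m$. Taking $m$th roots and letting $m\to\infty$, we obtain $p(2^\ell)\ge e^{-C}2^{-\theta\ell}$. Monotonicity of $p$ extends the bound to all $T$.

*Step 3: the equality case.* If $\kappa$ is a multiple of an indicator, then $G$ is a multiple of a Brownian motion and $\theta=1/2$.

Otherwise, there is $z_1>1$ such that $V(w)\ge z_1V(w')>0$ on a set of pairs $(w,w')$ of positive measure. Since

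$$
\int\kappa(v)\kappa(v/z)\,dv=\iint\min\{V(w),zV(w')\}\,dw\,dw',
$$

we have $\chi(z)\ge1+\eta\min(z-1,1)$ for some $\eta\in(0,1)$. For the process $\widetilde G(t)=B(t)+\eta B(t/2)$, direct computation gives $\widetilde\chi(z)\le1+\frac\eta2\min(z-1,1)$. By Slepian's inequality, it suffices to show that $\widetilde G$ has an exponent smaller than $1/2$.

Consider continuous paths on $[1,16]$. Let $E$ be the set of positive paths. Let $E'$ be the set of paths that are positive outside $(3,4)$, have minimum in $(-\eta,0)$, and exceed $1$ on $[3/2,2]\cup[6,8]$. These two sets are disjoint. Let $\Omega_J$ be the event that $4^{-j}B(16^j\,\cdot)\in E\cup E'$ for $0\le j<J$. On $\Omega_J$ we have $\widetilde G\ge0$ on $[2,16^J]$, because a negative term in $\widetilde G(t)$ is always outweighed by the other term.

Given $B(1)=y>0$, let $g(y,\cdot)$ and $g'(y,\cdot)$ be the sub-probability densities of $B(16)/4$ on $E$ and $E'$. Both have positive mass. The kernel $4z\,g(y,z)/y$ is the transition density of the three-dimensional Bessel process from time $1$ to time $16$, with the endpoint divided by $4$. It preserves the density $\sqrt{2/\pi}\,y^2e^{-y^2/2}$. If $(R_j)$ is the corresponding stationary chain, then

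$$
\mathbb P(\Omega_J)=4^{-J}\,\mathbb E\Big[\frac1{2R_0R_J}\prod_{j=0}^{J-1}\Big(1+\frac{g'}{g}(R_j,R_{j+1})\Big)\Big].
$$

Jensen's inequality gives $\log\mathbb P(\Omega_J)\ge-J\log4+cJ-C$ with $c>0$. The exponent of $\widetilde G$ is therefore at most $(\log4-c)/\log16<1/2$. $\square$

### Reduction of the Estimator to a Mixture of Partial Sums

We may assume $\sigma=1$. Let $\mathcal D$ be the $\sigma$-field generated by $D_1,\dots,D_n$. For a constant $\lambda\in[0,1]$, put

$$
\xi_i=l(Y_i)-r^l(x)-\lambda h_*^\beta,\qquad U_i=n\psi(D_i),\qquad h(u)=\psi^{-1}(u/n),
$$

$$
N(u)=\sum_{i=1}^n\mathbb 1\{U_i\le u\},\qquad S(u)=\sum_{i=1}^n\xi_i\mathbb 1\{U_i\le u\}.
$$

By (A1), $\mathbb EN(u)\le Cu$ for all $u$. Consequently,

$$
n\,\mathbb Ef(U_1)\le C\int_0^\infty f(u)\,du\quad\text{for every nonincreasing }f\ge0. \tag{7.4}
$$

**Lemma 7.3.** *For small $h$, there are numbers $c_h>0$ such that*

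$$
\kappa_h(v)=c_hK\big(\psi^{-1}(v\psi(h))/h\big)
$$

*satisfies $\kappa_h\le C\kappa$ and $\kappa_h(1/2)\ge c$. In case* (F), *$\kappa_h=\kappa$. In case* (I), *the function $V_h$ associated with $\kappa_h$ satisfies $\int|V_h-V|^{1/4}\le Ch^{\rho/8}$.*

In particular $V_h(w)\le V(w/C)$, so that $\int V_h^A$ is bounded uniformly in small $h$, for each $A>0$. With $h=h(t)$, define

$$
Z(t)=\sum_i\kappa_h(U_i/t)\,\xi_i=\int_0^\infty S(tV_h(w))\,dw,\qquad Q(t)=\sum_i\kappa_h(U_i/t). \tag{7.5}
$$

Then $Q(t)\ge cN(t/2)$ and, when $Q(t)>0$,

$$
\widehat r^{\,l}_n(x,h(t))-r^l(x)=\lambda h_*^\beta+Z(t)/Q(t). \tag{7.6}
$$

**Lemma 7.4.** *Fix $\Lambda\ge1$. There are $\epsilon\in(0,1/4]$, $L\ge2$ and $C$ with the following property. For large $n$, the variables $(D_i,\xi_i)$ can be realized together with a filtration $(\mathcal F_u)$ satisfying $\mathcal D\subset\mathcal F_0$, an $(\mathcal F_u)$-Brownian motion $B$, and events*

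$$
A_j\in\mathcal F_{L2^j},\qquad\mathbb P(A_j)\le C2^{-3j/4},\qquad j\ge0,
$$

*such that, for every $t\in[1,\Lambda k_*]$,*

$$
|Z(t)-G(t)|\le C\sqrt t\,\big(t^{-\epsilon}+\sqrt{t/k_*}\big)\quad\text{on }\bigcap_{j:\,2^j\ge t}A_j^c. \tag{7.7}
$$

From now on, $\omega_{s,t}$ is defined with this $\epsilon$. If $1\le s_1\le s_2\le\Lambda k_*$, the bound in (7.7) is at most $C\omega_{s_1,s_2}$ on $[s_1,s_2]$.

**Lemma 7.5.** (i) *For every $z_0\ge1$ there is $c(z_0)>0$ such that the event*

$$
E_1=\{Z(t)>0\text{ whenever }t\le z_0\text{ and }Q(t)>0\}
$$

*satisfies $\mathbb P\big(\mathbb P(E_1\mid\mathcal D)\ge c(z_0)\big)\ge3/4$ for large $n$.*

(ii) *Assume* (B) *with $\mu_0>0$, and let $b_n\to0$. There are $\lambda\in(0,1]$ and $\Lambda\ge1$ such that the event*

$$
E_3=\{Z(t)>0\text{ whenever }\Lambda k_*\le t\le n\psi(b_n)\}
$$

*has probability at least $7/8$ for large $n$.*

### Proof of Theorems 3.2 and 3.3

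In both theorems, $k_0\le k_1\le k_*$ for large $n$, and $k_1\to\infty$. By Chernoff's inequality, the event $\Omega_0=\{N(k_1/2)\ge k_1/4\}$ satisfies

$$
\mathbb P(\Omega_0^c)\le e^{-ck_1}. \tag{7.8}
$$

On $\Omega_0$, the set $\mathcal H_n$ contains $h(k_1)$ and $Q(k_1)\ge ck_1$.

*Step 1: upper bounds.* Take $\lambda=0$ and $\Lambda=1$. We show that

$$
\mathbb E\big[(1+Z(k_1)^2/k_1)\,\mathbb 1\{Z\ge0\text{ on }[k_0,k_1]\}\big]\le C(k_0/k_1)^\theta. \tag{7.9}
$$

The following three cases cover the sample space.

(a) No $A_j$ with $2^j\ge k_0$ occurs. If $Z\ge0$ on $[k_0,k_1]$, then (7.7) gives $G\ge-C\omega_{k_0,k_1}$ and $|Z(k_1)|\le|G(k_1)|+C\sqrt{k_1}$. By Lemma 7.2(iii), applied with $A$ the whole space, this case contributes at most $C(k_0/k_1)^\theta$.

(b) The last $A_j$ that occurs has $k_0\le2^j\le k_1/L$. The same reasoning applies on $[L2^j,k_1]$. Since $A_j\in\mathcal F_{L2^j}$, Lemma 7.2(iii) bounds the total contribution by

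$$
C\sum_{j\ge0}2^{-9j/16}(2^j/k_1)^\theta\le Ck_1^{-\theta}.
$$

The series converges because $\theta\le1/2$.

(c) Some $A_j$ with $2^j>k_1/L$ occurs. This has probability at most $Ck_1^{-3/4}$. Write $Z(k_1)/\sqrt{k_1}=Z'+Z''$, where $Z''$ is the centered contribution of the variables $\xi_i\mathbb 1\{|\xi_i|>\sqrt{k_1}\}$. By (A3) and (7.4), $\mathbb E(Z'')^2\le C/k_1$. Moreover $|\mathbb EZ(k_1)|\le Ck_1h_*^\beta\le C\sqrt{k_1}$, so Rosenthal's inequality and (7.4) give $\mathbb E(Z')^8\le C$. By Hölder's inequality, this case contributes at most $Ck_1^{-9/16}$.

This proves (7.9), and the same bound holds for $-Z$. Together with (7.6) and (7.8), it gives all the upper bounds on probabilities.

For the moments in Theorem 3.3, we have $k_1=k_*$. On $\Omega_0$,

$$
\Delta_n\le\frac{C|Z(k_*)|}{k_*}\,\mathbb 1\{Z\ge0\text{ on }[k_0,k_*]\ \text{ or }\ Z\le0\text{ on }[k_0,k_*]\}.
$$

Since $|z|^q\le1+z^2$, (7.9) gives the required bound on this event. Jensen's inequality at the bandwidth $b_n$ gives $\mathbb E(\Delta_n^2\mid\mathcal D)\le C$. As $\Omega_0\in\mathcal D$, the contribution of $\Omega_0^c$ is at most $Ce^{-ck_*}$.

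*Step 2: lower bounds.* For Theorem 3.2, take $\lambda=\Lambda=1$ and let $E_3$ be the whole space. For Theorem 3.3, replace $l$ by $-l$ if necessary so that $\mu_0>0$, and take $\lambda,\Lambda,E_3$ from Lemma 7.5(ii). For a constant $z_0$ to be chosen, put

$$
t_0=\max(k_0,z_0),\qquad t_1=\Lambda k_1,\qquad E_2=\{Z>0\text{ on }[t_0,t_1]\}.
$$

By Lemma 7.5 and Markov's inequality, the event

$$
\mathcal G=\{\mathbb P(E_1\mid\mathcal D)\ge c(z_0),\ \ \mathbb P(E_3\mid\mathcal D)\ge1/2\}\in\mathcal D
$$

has probability at least $1/2$. Given $\mathcal D$, the $\xi_i$ are independent and the events $E_1,E_2,E_3$ are increasing in them. Harris's inequality gives

$$
\mathbb P(E_1\cap E_2\cap E_3)\ge\tfrac12c(z_0)\,\mathbb P(\mathcal G\cap E_2). \tag{7.10}
$$

Let $\Gamma=\{G\ge y\,\omega_{t_0,t_1}\}$. By (7.7), we can fix $y$, independently of $z_0$, so that $E_2$ holds on $\Gamma$ unless some $A_j$ with $2^j\ge t_0$ occurs. The events $\Gamma$ and $\mathcal G$ are independent. Lemma 7.1 and Theorem 3.1 give $\mathbb P(\Gamma)\ge c(t_0/t_1)^\theta$. For $2^j\ge t_0$, we also have

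$$
\mathbb P(A_j\cap\Gamma)\le C2^{-9j/16}(2^j/t_1)^\theta .
$$

This follows from Lemma 7.2(iii) if $L2^j\le t_1$, and from the bound on $\mathbb P(A_j)$ otherwise. Hence

$$
\mathbb P(\mathcal G\cap E_2)\ge\big(c-Ct_0^{-9/16}\big)(t_0/t_1)^\theta,
$$

with $c,C$ independent of $z_0$. Choose $z_0$ so that the first factor is at least $c/2$.

On $E_1\cap E_2\cap E_3\cap\Omega_0$, (7.6) gives $\underline r_n\ge r^l(x)+\lambda h_*^\beta$. By (7.8) and (7.10),

$$
\mathbb P\big(\underline r_n\ge r^l(x)+\lambda k_*^{-1/2}\big)\ge c\,(k_0/k_1)^\theta .
$$

This gives all the lower bounds of Theorem 3.3. Applied to $l$ and to $-l$, it gives those of Theorem 3.2. $\square$

### Proof of Corollary 4.1

For $l=\mathbb 1_{(-\infty,y_0]}$, condition (4.2) implies (A3) with $\sigma^2=p_0(1-p_0)$, after decreasing $\alpha$ if necessary. Almost surely no $Y_i$ equals $y_0$. In that case, $\widehat q_h>y_0$ if and only if $\widehat F_h(y_0\mid x)<p_0$, and $\widehat q_h<y_0$ if and only if $\widehat F_h(y_0\mid x)\ge p_0$. The result follows from (7.8) and from the strict and weak versions of Theorem 3.2. $\square$

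## 8. PROOFS OF THE TECHNICAL LEMMAS

### Proof of Lemma 7.1

By scaling, take $s=1$ and $t=T$. Define

$$
\Phi(y_1,y_2)=\log\mathbb P\big(G(z)\ge\sqrt z\,\{y_1z^{-\epsilon}+y_2(z/T)^\epsilon\}\text{ on }[1,T]\big).
$$

This function is concave by Theorem A.2. It is finite, by (7.3) and a Cameron–Martin shift along the positive function $\operatorname{Cov}(G(1),G(\cdot))$.

Let $a=2^{1/\epsilon}$ and $y\ge0$. Cover $[1,T]$ by $[1,a]$ and $[a,aT]$. By scaling, the probability that $G(z)\ge2yz^{1/2-\epsilon}$ on $[a,aT]$ equals $e^{\Phi(y,0)}$. The corresponding probability on $[1,a]$ is positive and does not depend on $T$. Slepian's inequality therefore gives

$$
\Phi(2y,0)\ge\Phi(y,0)-C(y).
$$

By concavity,

$$
\Phi(y,0)-\Phi(0,0)\ge\Phi(2y,0)-\Phi(y,0)\ge-C(y).
$$

Using $[1/a,T/a]$ and $[T/a,T]$ instead, we get $\Phi(0,y)\ge\Phi(0,0)-C(y)$ in the same way. Thus

$$
\Phi(y,y)\ge\tfrac12\{\Phi(2y,0)+\Phi(0,2y)\}\ge\Phi(0,0)-C(2y),
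$$

which is the first claim. The second follows from concavity along the diagonal:

$$
\Phi(-y,-y)-\Phi(0,0)\le y\,\{\Phi(0,0)-\Phi(1,1)\}\le Cy.\qquad\square
$$

### Proof of Lemma 7.2

(i) As in (7.1),

$$
G(z)-G_{s,t}(z)=\int_0^\infty\big\{B(zV(w)\wedge s)+B(zV(w)\vee t)-B(t)\big\}\,dw .
$$

The integrand is bounded in absolute value by

$$
2H(s)\sqrt s\,(zV(w)/s)^{1/4}+4H(t)\sqrt t\,(zV(w)/t)^{3/4}.
$$

Integration gives the first claim, since $\epsilon\le1/4$.

The law of $H(s)$ is constant by scaling. The variables

$$
\zeta_i=2^{-i/2}\max_{2^i\le u\le2^{i+1}}|B(u)-B(2^i)|,\qquad i\in\mathbb Z,
$$

are i.i.d. with Gaussian tails. Since $|B(u)|\le\sum_{i\le m}2^{i/2}\zeta_i$ for $u\le2^{m+1}$, we have

$$
H(2^j)\le C\sum_i2^{-|i-j|/4}\zeta_i .
$$

Hence $\sum_{j=0}^{J-1}H(2^j)\le\sum_iw_i\zeta_i$, with $0\le w_i\le C$ and $\sum_iw_i\le CJ$. Both moment claims follow, because $\log\mathbb Ee^{w\zeta_0}\le Cw$ for $w\ge0$ in any bounded interval.

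(ii) Put $M=\sup_{[s,t]}|G-G_{s,t}|/\omega_{s,t}$. This variable is independent of $G_{s,t}$. By (i), there is a constant $m_0$ with $\mathbb P(M\le m_0)\ge1/2$. Thus

$$
\mathbb P(G_{s,t}\ge-y\,\omega_{s,t})\le2\,\mathbb P\big(G\ge-(y+m_0)\,\omega_{s,t}\big),
$$

and Lemma 7.1 applies.

(iii) Tilting by $\exp(\pm G_{s,t}(t)/\sqrt t)$ has a bounded normalizing constant. It shifts $G_{s,t}(z)$ by

$$
\pm\operatorname{Cov}\big(G_{s,t}(z),G_{s,t}(t)\big)/\sqrt t .
$$

This covariance lies between $0$ and $\operatorname{Cov}(G(z),G(t))$, so by (7.2) the shift is at most $C\omega_{s,t}$ in absolute value. By (ii), for all $y'\ge0$,

$$
\mathbb E\big[e^{|G_{s,t}(t)|/\sqrt t}\,\mathbb 1\{G_{s,t}\ge-y'\omega_{s,t}\}\big]\le Ce^{Cy'}p(t/s).
$$

The process $G_{s,t}$ is independent of $(\mathbb 1_A,M)$, and $|G(t)|\le|G_{s,t}(t)|+2M\sqrt t$. Condition on $(\mathbb 1_A,M)$ and take $y'=y+M$. The expectation in (iii) is then at most

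$$
C(y)\,\mathbb E[\mathbb 1_Ae^{CM}]\,p(t/s).
$$

Hölder's inequality and (i) complete the proof. $\square$

### Proof of Lemma 7.3

In case (F), take $c_h=1$.

In case (I), let $0<s<h$ and $\ell=\log(\psi(h)/\psi(s))$. Integrating $(\log\psi)'$ over $[s,h]$ gives

$$
\ell=(1+O(h^\rho))\,c_1h^{-\rho}\big((h/s)^\rho-1\big),
$$

uniformly in $s$. For $z\ge0$,

$$
z/\rho-Cz^2\le1-(1+z)^{-1/\rho}\le z/\rho .
$$

The ratio $\varrho=\rho c_1h^{-\rho}(1-s/h)/\ell$ therefore satisfies $0\le\varrho\le C$ and $|\varrho-1|\le Ch^\rho(1+\ell)$.

Take $c_h=(\rho c_1h^{-\rho})^\nu/K_0(1)$. Then

$$
\kappa_h(e^{-\ell})=\ell^\nu\varrho^\nu K_0(s/h)/K_0(1).
$$

Since $K_0$ is Lipschitz,

$$
\kappa_h\le C\kappa,\qquad|\kappa_h-\kappa|(e^{-\ell})\le Ch^\rho\ell^\nu(1+\ell).
$$

In particular, $\kappa_h(1/2)\ge c$ and $\int|V_h-V|=\int|\kappa_h-\kappa|\le Ch^\rho$. By Hölder's inequality,

$$
\int|V_h-V|^{1/4}\le\Big(\int|V_h-V|\Big)^{1/8}\Big(\int(V_h+V)^{1/7}\Big)^{7/8}\le Ch^{\rho/8}.\qquad\square
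$$

### Proof of Lemma 7.4

We first record a maximal inequality. Let $(U_i,W_i)$ be i.i.d. with $\mathbb E(W_1^2\mid U_1)\le C$. Symmetrization, followed by Doob's inequality conditionally on the sample, gives

$$
\mathbb E\sup_{u\le z}\Big|\sum_i\big(W_i\mathbb 1\{U_i\le u\}-\mathbb E[W_i\mathbb 1\{U_i\le u\}]\big)\Big|^2\le Cz. \tag{8.1}
$$

*The coupling.* Given $\mathcal D$, use Theorem A.4 to embed the variables $\xi_i-\mathbb E(\xi_i\mid D_i)$ in an independent Brownian motion $B$, in increasing order of $D_i$. Ties are broken by index. Include $\mathcal D$ and the auxiliary randomization in $\mathcal F_0$.

Let $T_i$ be the time used for the $i$th observation, and put $\tau(u)=\sum_iT_i\mathbb 1\{U_i\le u\}$. The pairs $(U_i,T_i)$ are i.i.d., with $\mathbb E(T_i\mid D_i)=\sigma^2(D_i)$ and $\mathbb E(T_i^2\mid D_i)\le C$. By (A1) and (A3), there is $L\ge2$ such that, for all $u$,

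$$
\mathbb E\tau(u)\le(L-1)u,\qquad|\mathbb E\tau(u)-u|\le Cu\,h(u)^\alpha,
$$

$$
|S(u)-B(\tau(u))|\le C\,(h(u)\vee h_*)^\beta N(u). \tag{8.2}
$$

*The exceptional events.* Choose $\epsilon>0$ with $4\epsilon\le\min\{1/32,\alpha/(8\beta)\}$. In case (I), require also $2\epsilon\le\rho/(16\beta)$. For $z=2^j$, let $A_j^c$ be the event on which the following three statements hold:

1. $|\tau(u)-\mathbb E\tau(u)|+|N(u)-\mathbb EN(u)|\le z^{7/8}$ for all $u\le z$;
2. $N(1/z)=0$;
3. $|B(u)-B(u')|\le z^{1/4+\epsilon}|u-u'|^{1/4}$ for all $u,u'\le Lz$.

The first statement fails with probability at most $Cz^{-3/4}$, by (8.1). The second fails with probability at most $C/z$. The third fails with probability at most $C\exp(-cz^{2\epsilon})$, by scaling and the Gaussian tail of the Hölder norm. The first statement forces $\tau(z)\le Lz$, so $A_j\in\mathcal F_{Lz}$.

*The approximation.* Let $1\le t\le\Lambda k_*$, and suppose that no $A_j$ with $2^j\ge t$ occurs. Put $u=tv$, and let $z$ be the least power of $2$ with $z\ge t(1\vee v)$. We have $h_*\le Ct^{-1/(2\beta)}$. For $v\le1$ we have $h(u)\le Ch_*$. Values $v>1$ occur only in case (F), where $h(u)\le Ch_*v^{1/\gamma}$.

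If $u\le1/z$, then $S(u)=0$ and $v\le t^{-2}$. Statement 3 gives

$$
|B(u)|\le Ct^{1/2+\epsilon}v^{1/4}\le Ct^{1/2-\epsilon}v^\epsilon.
$$

If $u>1/z$, statements 1 and 3 give

$$
|B(\tau(u))-B(u)|\le Cz^{1/2+\epsilon}\big(z^{-1/32}+h(u)^{\alpha/4}\big),\qquad N(u)\le Cz\,(u/z)^{1/16}.
$$

By the choice of $\epsilon$, the first bound is at most $Ct^{1/2-3\epsilon}(1\vee v)^A$ for a fixed $A\ge1$. When $v\le1$, we also have $t^{-2\epsilon}\le Cv^\epsilon$, because $v\ge z^{-2}$.

Combine these estimates with (8.2) and $h_*^\beta=k_*^{-1/2}$. After increasing $A$, we obtain in all cases

$$
|S(tv)-B(tv)|\le C\sqrt t\,\big(t^{-\epsilon}+\sqrt{t/k_*}\big)\,(v^\epsilon+v^A).
$$

Set $v=V_h(w)$, with $h=h(t)$, and integrate in $w$. By (7.1) and (7.5), this proves (7.7) in case (F). In case (I), it remains to replace $V_h$ by $V$. Statement 3 and Lemma 7.3 give

$$
\int|B(tV_h(w))-B(tV(w))|\,dw\le Ct^{1/2+\epsilon}h_*^{\rho/8}\le Ct^{1/2-\epsilon}.\qquad\square
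$$

### Proof of Lemma 7.5

(i) Fix $u_1$. On $\{U_i\le u_1\}$, the conditional mean of $\xi_i$ tends uniformly to $0$, its conditional variance tends uniformly to $1$, and its conditional fourth moment is bounded. The Hölder and Paley–Zygmund inequalities give $c_2>0$, independent of $u_1$, such that for large $n$

$$
\mathbb P(\xi_i\ge c_2\mid\mathcal D)\ge c_2\quad\text{whenever }U_i\le u_1 .
$$

If $K$ has compact support, take $u_1=z_0$. Then $\mathbb P(E_1\mid\mathcal D)\ge c_2^{N(u_1)}$, and the claim follows because $N(u_1)$ is tight.

Suppose instead that $K$ is positive and log-concave. For $s'>s$, the ratio $K(s'/h)/K(s/h)$ is nondecreasing in $h$. Hence

$$
\frac{\kappa(u/t)}{\kappa(3/t)}\le\frac{\kappa(u/z_0)}{\kappa(3/z_0)},\qquad u\ge3,\quad t\le z_0 .
$$

Put

$$
R=\sum_{U_i>u_1}|\xi_i|\,\frac{\kappa(U_i/z_0)}{\kappa(3/z_0)} .
$$

Apply (7.4) to $u\mapsto\kappa((u\vee u_1)/z_0)$. This allows us to fix $u_1\ge3$ so that $\mathbb ER\le c_2/20$.

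The event $E_1$ holds if $N(3)\ge1$, $R<c_2$, and $\xi_i\ge c_2$ whenever $U_i\le u_1$. We have $\mathbb P(N(3)=0)\to e^{-3}<1/20$. Also, $\mathbb P(R<c_2\mid\mathcal D)\ge1/2$ outside an event of probability at most $1/10$. Outside these two exceptional events, conditional independence gives

$$
\mathbb P(E_1\mid\mathcal D)\ge\tfrac12c_2^{N(u_1)}.
$$

Tightness of $N(u_1)$ proves (i).

(ii) Let $k_*\le t\le n\psi(b_n)$ and $h=h(t)$. By (B), $\mu(s)\ge cs^\beta$ on some interval $(0,s_0]$. The observations with $t/4<U_i\le t/2$ have expected number at least $ct$. They satisfy $D_i\ge ch$ and have weights at least $c$.

For large $n$, observations with $D_i>s_0$ contribute only when $K$ is positive and log-concave. Their total mean contribution is then bounded in absolute value by $CnK(s_0/h)=o(th^\beta)$, uniformly in $h\le b_n$. Finally, $\mathbb EQ(t)\le Ct$ by (7.4). For sufficiently small $\lambda>0$, it follows that

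$$
\mathbb EZ(t)\ge cth^\beta-C\lambda th_*^\beta\ge c'\sqrt{k_*}\,(t/k_*).
$$

Summing (8.1) over dyadic intervals, after taking square roots, shows that

$$
\Upsilon=\sup_{u>0}\frac{|S(u)-\mathbb ES(u)|}{\sqrt{k_*}\,\{(u/k_*)^{1/4}+(u/k_*)^{3/4}\}}
$$

has bounded expectation. By (7.5),

$$
|Z(t)-\mathbb EZ(t)|\le C\,\Upsilon\sqrt{k_*}\,(t/k_*)^{3/4}.
$$

Therefore $\mathbb P(E_3^c)\le\mathbb P(\Upsilon\ge c\Lambda^{1/4})\le C\Lambda^{-1/4}$, which is at most $1/8$ for large $\Lambda$. $\square$

## APPENDIX A

We collect the published results used above. In Theorems A.1 and A.2, the processes are continuous, centered and Gaussian, the index sets are compact, and the barriers are continuous.

**Theorem A.1** (Slepian [23]). *If $G_1$ and $G_2$ have equal variances and the covariance of $G_1$ dominates that of $G_2$ pointwise, then $\mathbb P(G_1\ge f)\ge\mathbb P(G_2\ge f)$. In particular, if $G$ has nonnegative covariance, the events $\{G\ge f\text{ on }I\}$ and $\{G\ge f\text{ on }I'\}$ are nonnegatively correlated.*

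**Theorem A.2** (Borell [5]). *Gaussian measures are log-concave. In particular, $f\mapsto\log\mathbb P(G\ge f)$ is concave.*

**Theorem A.3** (Harris's inequality, see [13]). *Events that are increasing in finitely many independent real random variables are nonnegatively correlated.*

**Theorem A.4** (Skorokhod embedding [19, Chapter 14]). *Let $\xi$ be centered with a finite fourth moment. Allowing independent randomization, there is a stopping time $T$ such that $B(T)$ has the law of $\xi$, $\mathbb ET=\mathbb E\xi^2$ and $\mathbb ET^2\le4\,\mathbb E\xi^4$.*

**Theorem A.5.** (i) (Sinai [22]; see also [3].) *As $T\to\infty$,*

$$
\mathbb P\Big(\int_0^tB(u)\,du\ge-1\text{ for all }t\le T\Big)=T^{-1/4+o(1)}.
$$

(ii) (Poplavskyi and Schehr [21]; FitzGerald, Tribe and Zaboronski [16].) *The centered stationary Gaussian process with correlation $1/\cosh(s/2)$ has no zero in $[0,S]$ with probability $\exp\{-(3/16+o(1))S\}$.*

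These statements give (3.2). For $\kappa(v)=(1-v)_+$, we have $tG(t)=\int_0^tB(u)\,du$. By Lemma 7.1 and Theorem A.1, the probability in (i) is then of the same order as $p(T)$. For $\kappa(v)=e^{-v}$, the process $e^{-s/2}G(e^s)$ has the correlation in (ii).

## REFERENCES

1. T. B. Armstrong and M. Kolesár, "A simple adjustment for bandwidth snooping," Rev. Econ. Stud. **85**, 732–765 (2018).
2. F. Aurzada and S. Dereich, "Universality of the asymptotics of the one-sided exit problem for integrated processes," Ann. Inst. H. Poincaré Probab. Statist. **49**, 236–251 (2013).
3. F. Aurzada and T. Simon, "Persistence probabilities and exponents," in *Lévy Matters V* (Springer, Cham, 2015), pp. 183–224.
4. N.-E. Berrahou, S. Bouzebda, and L. Douge, "Functional uniform-in-bandwidth moderate deviation principle for the local empirical processes involving functional data," Math. Methods Statist. **33** (2024).
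5. C. Borell, "Convex measures on locally convex spaces," Ark. Mat. **12**, 239–252 (1974).
6. A. Dembo, J. Ding, and F. Gao, "Persistence of iterated partial sums," Ann. Inst. H. Poincaré Probab. Statist. **49**, 873–884 (2013).
7. A. Dembo and S. Mukherjee, "No zero-crossings for random polynomials and the heat equation," Ann. Probab. **43**, 85–118 (2015).
8. A. Dembo, B. Poonen, Q.-M. Shao, and O. Zeitouni, "Random polynomials having few or no real zeros," J. Amer. Math. Soc. **15**, 857–892 (2002).
9. D. Denisov and V. Wachtel, "Exit times for integrated random walks," Ann. Inst. H. Poincaré Probab. Statist. **51**, 167–193 (2015).
10. L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation* (Springer, New York, 2001).
11. L. Devroye and G. Lugosi, "Variable kernel estimates: On the impossibility of tuning the parameters," in *High Dimensional Probability II* (Birkhäuser, Boston, 2000), pp. 405–424.
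12. U. Einmahl and D. M. Mason, "Uniform in bandwidth consistency of kernel-type function estimators," Ann. Statist. **33**, 1380–1403 (2005).
13. J. D. Esary, F. Proschan, and D. W. Walkup, "Association of random variables, with applications," Ann. Math. Statist. **38**, 1466–1474 (1967).
14. N. Feldheim, O. Feldheim, and S. Mukherjee, "Persistence and ball exponents for Gaussian stationary processes," arXiv preprint (2021).
15. F. Ferraty and P. Vieu, *Nonparametric Functional Data Analysis* (Springer, New York, 2006).
16. W. FitzGerald, R. Tribe, and O. Zaboronski, "Asymptotic expansions for a class of Fredholm Pfaffians and interacting particle systems," Ann. Probab. **50**, 2409–2474 (2022).
17. P. Ghosal and S. Mukherjee, "Universality of persistence of random polynomials," arXiv preprint (2024).
18. M. L. Hazelton, "Bias annihilating bandwidths for kernel density estimation at a point," Statist. Probab. Lett. **38**, 305–309 (1998).
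19. O. Kallenberg, *Foundations of Modern Probability*, 2nd ed. (Springer, New York, 2002).
20. A. K. Kuchibhotla, S. Balakrishnan, and L. Wasserman, "The HulC: Confidence regions from convex hulls," J. R. Stat. Soc. Ser. B **86**, 586–622 (2024).
21. M. Poplavskyi and G. Schehr, "Exact persistence exponent for the 2D-diffusion equation and related Kac polynomials," Phys. Rev. Lett. **121**, 150601 (2018).
22. Ya. G. Sinai, "Distribution of some functionals of the integral of a random walk," Theoret. Math. Phys. **90**, 219–241 (1992).
23. D. Slepian, "The one-sided barrier problem for Gaussian noise," Bell System Tech. J. **41**, 463–501 (1962).
24. D. Varron and I. Van Keilegom, "Uniform in bandwidth exact rates for a class of kernel estimators," arXiv:1201.5507.
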